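# The Critical Distance-Diameter Ratio for Separation by Parallel Hyperplanes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the theory of diffusion residual networks, diffusion shrinks $M$ clusters in $\mathbb R^d$ until parallel hyperplanes separate them. Wang, Dou, Bao and Shi showed that a distance-diameter ratio of order $M^2d$ suffices. We ask what ratio is necessary. In every fixed dimension $d\ge2$, the critical ratio has order exactly $M^{2-1/d}$. When $d\ge\log M$, it lies between constant multiples of $M^2/(\log M)^{3/2}$ and $M^2/(\log M)^{1/2}$. In particular, it is $o(M^2)$ uniformly in the dimension, which improves on both random projection and the classical plank bound. The upper bound comes from a strengthened plank theorem and is achieved by a deterministic algorithm. The sharp lower bound comes from a perturbed lattice. As a consequence, we determine the worst-case diffusion time needed for separation.

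## 1 Introduction

The diffusion residual network (Diff-ResNet) of Wang, Dou, Bao and Shi [1] discretizes the system

$$\frac{dx_i}{dt}=f(x_i,\theta(t))-\gamma\sum_j\omega_{ij}(x_i-x_j).\tag{1}$$

Its analysis assumes that the data form $M$ subclasses in $\mathbb R^d$, with diameters at most $D$ and mutual distances at least $L$. Diffusion makes $L/D$ grow exponentially. Once $M-1$ parallel hyperplanes separate the subclasses, the convection term is used to classify them. These two stages are joined by [1, Theorem 2], which provides the hyperplanes whenever

$$\frac LD\ge\frac{M(M-1)\sqrt\pi}{4}\,d.\tag{2}$$

No converse to (2) is given. We therefore ask: *what is the smallest ratio $\rho(M,d)$ above which separation by parallel hyperplanes is guaranteed?*

Each of the $\binom M2$ pairs of subclasses forbids a band of normal directions, so one might expect order $M^2$. However, well-separated subclasses must either be far apart or have differences that spread over many dimensions. In both cases the bands cover the sphere inefficiently. The relevant parameter is

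$$k=\min\{d,\lceil\log M\rceil\}.$$

For all $M\ge3$ and $d\ge2$, we prove

$$\frac{c\,M^{2-1/k}}{\min\{k^3\log^2k,\ \sqrt k\log M\}}\ \le\ \rho(M,d)\ \le\ \frac{C\,M^{2-1/k}}{\sqrt k}.\tag{3}$$

Throughout, $\log$ is the natural logarithm, and $c,C$ are positive absolute constants that may change from line to line. Our contributions are the following.

- We determine the order of the critical ratio in every fixed dimension. For example, it is $M^{3/2}$ in the plane. When $d$ grows, the two sides of (3) differ by a factor that is at most polynomial in $d$ and at most $C\log M$.
- We strengthen Bang's plank theorem for central planks in a ball. This gives the dimension-free bound $CM^2/\sqrt{\log M}$, together with an algorithm that finds the hyperplanes.
- We deduce that the worst-case diffusion time grows like $(2-1/k)\log M$, in units of the relaxation time.

Section 2 reviews earlier work. Section 3 formulates the search for a direction and gives the algorithm. Section 4 states the results, Section 5 works out an extremal example in the plane, and Section 6 concludes. Full proofs are in the appendices.

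## 2 Related Works

### 2.1 Projections in network constructions

A union bound shows that $M$ points at mutual distance at least 1 have a one-dimensional projection with all gaps at least $c/(M^2\sqrt d)$. This is the first step in the memorization networks of Park et al. [2] and Vardi et al. [3]. Similar lemmas are used in super-resolution [4].

Egosi, Yehudai and Shamir [5] study linear maps that keep balls with different labels disjoint. For maps of rank one, their threshold lies between orders $M^2$ and $M^2\sqrt d$. They allow points with the same label to be arbitrarily close, so their lower bound does not apply to the setting of [1]. By (3), it is false in that setting.

### 2.2 Plank theorems

For a finite family $V$ of nonzero vectors, Bang's theorem [6] gives a unit vector $w$ with

$$\min_{v\in V}|w\cdot v|\ge\Big(\sum_{v\in V}\|v\|^{-1}\Big)^{-1}.\tag{4}$$

For $n$ unit vectors the optimal bound is $\sin(\pi/2n)$ [7], [8]. These results remove $d$ from (2). With a routine packing count, (4) also gives $\rho\le CM^{2-1/d}$, although we have not seen this recorded. In fixed dimension, our main contribution is thus the matching lower bound. In high dimension these estimates stop at order $M^2$, and (3) gains an unbounded factor.

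Our upper bound uses Bang's choice of signs in an adapted inner product. Adapting the geometry before choosing signs is due to Ball [9], and the vectors summed in (6) below appear in Ambrus's treatment of Ball's theorem [10]. The way we select the inner product is related to Forster's normalization [11]. What we add is the energy (5) and its estimate for separated sets.

### 2.3 Directions spanned by point sets

Werman [12] studies coverings by planks around the hyperplanes spanned by a point set, and describes earlier work of Frankl and Maehara on spanned directions. He improves Bang's bound by a constant factor in that setting. He also shows that random points lose a logarithm which arithmetic constructions avoid. His points are allowed to merge. In our problem the minimum distance is prescribed, and this constraint determines the exponent.

## 3 Separating Directions

### 3.1 The formulation

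For a finite set $X\subset\mathbb R^d$ with at least two points, put

$$\delta(X)=\min_{x\ne y}\|x-y\|,\qquad g(X)=\max_{\|w\|=1}\ \min_{x\ne y}|w\cdot(x-y)|.$$

Both numbers are positive. Define

$$\kappa(M,d)=\sup\{\delta(X)/g(X):X\subset\mathbb R^d,\ |X|=M\}.$$

To bound $\kappa$, we need a direction that is far from orthogonal to every difference $x-y$.

Let $V$ be any finite nonempty family of nonzero vectors. For a positive definite matrix $S$, write $q_S(v)=v^\top S^{-1}v$, and define the energies

$$E(S)=\sum_{v\in V}q_S(v)^{-1/2},\qquad \Psi(V)=\sup_{S\succ0,\ \operatorname{tr}S=1}E(S).\tag{5}$$

For signs $\varepsilon\in\{\pm1\}^V$, we also define

$$u(\varepsilon)=\sum_{v\in V}\varepsilon_v\frac{S^{-1}v}{q_S(v)},\qquad G(S)=\sum_{v\in V}\frac{S^{-1}vv^\top S^{-1}}{q_S(v)^{3/2}}.\tag{6}$$

The signs will make every $|u\cdot v|$ large, and the matrix $S$ will keep $\|u\|$ small.

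### 3.2 Algorithm

The matrix is found by $d$ rank-one updates, and the signs by local search. Matrix norms are operator norms unless marked otherwise.

**Algorithm 1** (Separating direction). *Input:* the family $V$.

1. Set $S_0=I/d$.
2. For $j=0,\dots,d-1$, take a top unit eigenvector $\xi_j$ of $G(S_j)$ and set $S_{j+1}=S_j+\xi_j\xi_j^\top/d$.
3. Among $S_0,\dots,S_{d-1}$, let $S$ minimize $\|G(S)\|$.
4. Start from any signs. While some $v$ has $\varepsilon_v\,u(\varepsilon)\cdot v<1/2$, flip $\varepsilon_v$.
5. Return $w=u(\varepsilon)/\|u(\varepsilon)\|$.

**Remark 1.** To run the algorithm on a point set $X$, rescale so that $\delta(X)=1$ and take one difference for each unordered pair. Then shorten every difference longer than $M$ to length $M$. This makes the bound on the number of flips independent of the diameter of $X$.

## 4 Analysis of the Critical Ratio

### 4.1 Structured Data Assumption

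The subclasses are nonempty compact sets $\Gamma_1,\dots,\Gamma_M\subset\mathbb R^d$. For some $L,D>0$, we assume:

(A) $\operatorname{diam}\Gamma_i\le D$ for every $i$.

(B) $\operatorname{dist}(\Gamma_i,\Gamma_j)\ge L$ whenever $i\ne j$.

Distances are Euclidean and not squared, as in the proof of [1, Theorem 2]. That paper also places each subclass in a ball of diameter $D$. Our counterexamples have this property, so the results hold under either convention.

**Definition.** The subclasses are *parallel separable* if, for some unit vector $w$, the intervals $[\min_{\Gamma_i}w\cdot x,\ \max_{\Gamma_i}w\cdot x]$ are pairwise disjoint. The *critical ratio* $\rho(M,d)$ is the supremum of $L/D$ over all families that satisfy (A) and (B) and are not parallel separable.

From now on $M\ge3$ and $d\ge2$, so $2\le k\le2\log M$.

**Lemma 1.** *The quantity $\kappa=\kappa(M,d)$ is nondecreasing in both arguments and is at least 2. Moreover, $\kappa/2\le\rho(M,d)\le2\kappa$.*

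### 4.2 Theoretical Analysis

We begin with the plank theorem.

**Theorem 1.** *There is a unit vector $w$ with $|w\cdot v|\ge1/\Psi(V)$ for all $v\in V$. Algorithm 1 returns a unit vector with $|w\cdot v|\ge1/(6\Psi(V))$ for all $v\in V$, after at most $d\,\Psi(V)^2\max_v\|v\|^2$ flips.*

A positive definite matrix of trace one satisfies $S\preceq I$. Hence $\Psi(V)\le\sum_v\|v\|^{-1}$, and Theorem 1 contains (4). For an orthonormal basis, Theorem 1 gives the optimal value $1/\sqrt d$, whereas (4) gives $1/d$. The proof uses the first-order condition for maximizing $E$, which bounds $\|u(\varepsilon)\|$ for all signs at once.

**Theorem 2.** *We have*

$$\kappa(M,d),\ \rho(M,d)\le\frac{CM^{2-1/k}}{\sqrt k}.$$

*If $L/D$ exceeds this bound, then Algorithm 1, run as in Remark 1 on one point from each subclass, finds a separating direction after at most $dM^6$ flips.*

The idea is that the sublevel sets of $q_S$ are ellipsoids whose squared semiaxes have a prescribed sum. Such an ellipsoid holds few well-separated points, whatever the ambient dimension. Most terms of $E(S)$ are therefore small.

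**Theorem 3.** *We have*

$$\kappa(M,d),\ \rho(M,d)\ge\frac{cM^{2-1/k}}{\min\{k^3\log^2k,\ \sqrt k\log M\}}.$$

Random points give the denominator $\sqrt k\log M$. The logarithm comes from a union bound over directions. To remove it, we use two scales. A lattice supplies, for every $w$, a difference that is nearly orthogonal to $w$ and occurs many times. Small displacements then spread its copies evenly, so that one of them is much closer to orthogonal. Section 5 shows this mechanism in the plane.

Theorems 2 and 3 give (3). Finally, consider (1) with $f=0$, $\gamma>0$ and symmetric nonnegative weights. Assume that:

- each subclass has at most $p$ points and is a connected component of the weight graph;
- the convex hulls of the subclasses satisfy (A) and (B) at time 0;
- every positive eigenvalue of the graph Laplacian is at least $\lambda>0$.

Let $T^*$ be the infimum of all $T\ge0$ such that every such system is parallel separable at every time $t>T$.

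**Proposition 1.** *If $L\ge D$ and $p\ge2k$, then, with an absolute implied constant,*

$$\gamma\lambda T^*=\max\Big\{0,\ \Big(2-\frac1k\Big)\log M-\log\frac LD\Big\}+O(\log p).$$

**Remark 2.** The lower bounds concern the parallel-hyperplane condition used in [1]. They do not rule out classification by other residual flows at smaller ratios.

## 5 A Planar Example

Fix an integer $m\ge4$. Let $t_1,\dots,t_{m^2}$ be the midpoints of $m^2$ equal subintervals of $[-1/m,1/m]$. Put

$$B=2\mathbb Z^2\cap[-4m,4m]^2,\quad F_1=\{0,\dots,2m-1\}^2,\quad F_2=\{-2m,\dots,-1\}^2.$$

Each of the three nonzero residue classes modulo 2 has $m^2$ points in $F_j$. Number these points, and move the $i$-th by $t_ie_j$, where $e_j$ is the $j$-th coordinate vector. Let $X$ consist of $B$ and the $6m^2$ moved points. Then $|X|\le25m^2$ and $\delta(X)\ge1/2$.

Let $w$ be a unit vector. The $(2m+1)^2$ points of $\{0,\dots,2m\}^2$ project into an interval of length $2\sqrt2m$. By the pigeonhole principle, some nonzero $z\in\mathbb Z^2$ satisfies

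$$\|z\|_\infty\le2m,\qquad |w\cdot z|\le\frac1{\sqrt2\,m}.$$

After dividing by the greatest common divisor of its coordinates, we may assume $z\not\equiv0\pmod2$.

Choose $j$ with $|w_j|\ge1/\sqrt2$. Then $-(w\cdot z)/w_j$ lies in $[-1/m,1/m]$, so it is within $m^{-3}$ of some $t_i$. Let $x$ be the $i$-th point of $F_j$ in the class of $z$. The points $x+t_ie_j$ and $x-z\in B$ both belong to $X$, and their projections differ by

$$|w\cdot z+t_iw_j|\le m^{-3}.$$

Thus $\delta(X)/g(X)\ge|X|^{3/2}/250$, which matches Theorem 2.

## 6 Conclusion

The distance-diameter ratio that forces separation by parallel hyperplanes has order $M^{2-1/d}$ in each fixed dimension $d\ge2$. For all $M$ and $d$, it equals $M^{2-1/k}$ up to a factor polynomial in $k=\min\{d,\lceil\log M\rceil\}$. We have not determined the exact power of $k$. In particular, for $d\ge\log M$ the power of $\log M$ saved over $M^2$ is only shown to lie between $1/2$ and $3/2$.

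## References

[1] T. Wang, Z. Dou, C. Bao and Z. Shi, "Diffusion mechanism in residual neural network: Theory and applications," arXiv:2105.03155.

[2] S. Park, J. Lee, C. Yun and J. Shin, "Provable memorization via deep neural networks using sub-linear parameters," *COLT*, 2021.

[3] G. Vardi, G. Yehudai and O. Shamir, "On the optimal memorization power of ReLU neural networks," *ICLR*, 2022.

[4] P. Liu and H. Zhang, "Mathematical theory of computational resolution limit in multi-dimensions," arXiv:2103.11632.

[5] A. Egosi, G. Yehudai and O. Shamir, "Logarithmic width suffices for robust memorization," arXiv:2502.11162.

[6] T. Bang, "A solution of the 'plank problem'," *Proc. Amer. Math. Soc.*, vol. 2, 1951.

[7] Z. Jiang and A. Polyanskii, "Proof of László Fejes Tóth's zone conjecture," *Geom. Funct. Anal.*, vol. 27, 2017.

[8] O. Ortega-Moreno, "An optimal plank theorem," arXiv:1906.04126.

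[9] K. Ball, "The plank problem for symmetric bodies," *Invent. Math.*, vol. 104, 1991.

[10] G. Ambrus, "The symmetric plank problem, revisited," arXiv:2203.11260.

[11] J. Forster, "A linear lower bound on the unbounded error probabilistic communication complexity," *J. Comput. Syst. Sci.*, vol. 65, 2002.

[12] M. Werman, "Planks through points: covering by spanned flats, optimal and random," arXiv:2612.32629.

[13] T. Tao and V. Vu, *Additive Combinatorics*. Cambridge University Press, 2006.

## Appendix A: Proof of Theorem 1

Write $\Psi=\Psi(V)$. Differentiation and homogeneity give

$$\nabla E(S)=\tfrac12G(S),\qquad \operatorname{tr}(G(S)S)=E(S),\qquad E(S)\le\sqrt{\operatorname{tr}S}\ \Psi.$$

**1) The signs.** Fix $S$. For every unit vector $\xi$, the Cauchy–Schwarz inequality gives

$$|\xi\cdot u(\varepsilon)|\le\sum_v\frac{|\xi\cdot S^{-1}v|}{q_S(v)^{3/4}}\,q_S(v)^{-1/4}\le\big(\xi^\top G(S)\xi\big)^{1/2}E(S)^{1/2}.$$

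Hence, for all signs,

$$\|u(\varepsilon)\|^2\le\|G(S)\|\,E(S).\tag{7}$$

Let $\Phi=u^\top Su$. The triangle inequality for the norm defined by $S$ gives $0\le\Phi\le E(S)^2$. Flipping $\varepsilon_v$ changes $\Phi$ by

$$\frac{4(1-\varepsilon_v\,u\cdot v)}{q_S(v)}.\tag{8}$$

Signs that maximize $\Phi$ therefore satisfy $|u\cdot v|\ge1$ for every $v$.

**2) The matrix.** For $\eta>0$, maximize $E$ over the compact convex set

$$\{\eta I+Z:\ Z\succeq0,\ \operatorname{tr}Z=1\}.$$

At a maximizer $S=\eta I+Z$, the derivative in the direction $\xi\xi^\top-Z$ is nonpositive for every unit vector $\xi$. Thus

$$\|G(S)\|\le\operatorname{tr}(G(S)Z)\le\operatorname{tr}(G(S)S)=E(S).$$

By (7), $\|u\|\le E(S)\le\sqrt{1+\eta d}\,\Psi$. Take signs that maximize $\Phi$, normalize $u$, and let $\eta\to0$. Compactness of the sphere gives the first assertion.

**3) The algorithm.** Since $S_j^{-1}\preceq dI$, the Sherman–Morrison formula gives

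$$q_{S_j}(v)-q_{S_{j+1}}(v)=\frac{(\xi_j\cdot S_j^{-1}v)^2}{d+\xi_j^\top S_j^{-1}\xi_j}\ge\frac{(\xi_j\cdot S_j^{-1}v)^2}{2d}.$$

By convexity of $q\mapsto q^{-1/2}$,

$$E(S_{j+1})-E(S_j)\ge\frac{\|G(S_j)\|}{4d}.$$

Sum over $j$ and use $\operatorname{tr}S_j\le2$. The selected matrix satisfies $\|G(S)\|\le4\sqrt2\,\Psi$ and $E(S)\le\sqrt2\,\Psi$. By (7), $\|u\|\le\sqrt8\,\Psi$.

By (8), each flip raises $\Phi$ by at least $2/(d\max_v\|v\|^2)$. Since $\Phi\le2\Psi^2$, the number of flips is bounded as claimed. At termination, $|w\cdot v|\ge1/(2\sqrt8\,\Psi)\ge1/(6\Psi)$ for every $v$. ∎

## Appendix B: Proofs of Lemma 1 and Theorem 2

**Proof of Lemma 1.** Adding a distant point preserves $\delta$ and cannot increase $g$. Embedding in a higher dimension changes neither. This proves monotonicity. An equilateral triangle has $g\le\delta/2$, so $\kappa\ge2$.

Suppose $L/D>2\kappa$, and let $X$ contain one point from each subclass. Then $g(X)>2D$. Every subclass lies within distance $D$ of its chosen point, so the family is parallel separable. Hence $\rho\le2\kappa$.

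Conversely, let $\delta(X)>g(X)$. The closed balls of diameter $g(X)$ centered at the points of $X$ are not parallel separable. Their mutual distances are at least $\delta(X)-g(X)$. Hence $\rho\ge\kappa-1\ge\kappa/2$. ∎

The next lemma contains two standard packing estimates. The second is a case of Sudakov's inequality.

**Lemma 2.** *Let $r\ge1$. Suppose that an ellipsoid in $\mathbb R^d$, possibly degenerate, has semiaxes $a_i$ with $\sum a_i^2\le r^2$. If it contains $j$ points at mutual distance at least 1, then*

$$j\le(2+8r^2/d)^{d/2}\qquad\text{and}\qquad j\le2^{17r^2}.$$

*Proof.* The open balls of radius $1/2$ around the points are disjoint. They lie in the coaxial ellipsoid with semiaxes $(2a_i^2+1/2)^{1/2}$, as one sees by applying $\sqrt s+\sqrt t\le\sqrt{2s+2t}$ to the support functions. Comparing volumes gives $j\le\prod_i(8a_i^2+2)^{1/2}$. The AM–GM inequality yields the first bound.

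For the second, let $m=\lceil16r^2\rceil\le17r^2$. Add zero semiaxes if necessary so that $d\ge m$. All but the $m$ longest semiaxes are at most $r/\sqrt m\le1/4$. The projections of the points onto the span of the $m$ longest axes are therefore at mutual distance at least $1/2$. Dilate by 2 and apply the first bound in dimension $m$. This gives $j\le(2+32r^2/m)^{m/2}\le2^m$. ∎

**Proof of Theorem 2.** Let $|X|=M$ and $\delta(X)=1$, and let $V$ contain one difference for each pair. Fix $S\succ0$ of trace one and a point $x\in X$. List the numbers $q_S(y-x)^{1/2}$, for $y\in X\setminus\{x\}$, as $r_2\le\dots\le r_M$. All are at least 1.

The ellipsoid $\{y:q_S(y-x)\le r_j^2\}$ contains at least $j$ points of $X$, and its squared semiaxes sum to $r_j^2$. Lemma 2 gives

$$r_j\ge c\sqrt{\log j}\quad(j\ge2),\qquad r_j\ge\tfrac14\sqrt d\,j^{1/d}\quad(j\ge2^d).$$

If $M\le16^d$, then $M^{1/k}\le16$, and the first estimate gives

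$$\sum_j\frac1{r_j}\le\frac{CM}{\sqrt{\log M}}\le\frac{CM^{1-1/k}}{\sqrt k}.$$

If $M>16^d$, then $k=d$ and $2^d\sqrt d\le4^d\le M^{1-1/d}$. The second estimate gives

$$\sum_j\frac1{r_j}\le2^d+\frac{8M^{1-1/d}}{\sqrt d}\le\frac{9M^{1-1/k}}{\sqrt k}.$$

Summing over $x$, we obtain $\Psi(V)\le CM^{2-1/k}/\sqrt k$. Theorem 1 and Lemma 1 give the bounds on $\kappa$ and $\rho$.

The vectors shortened in Remark 1 contribute at most $\binom M2/M$ to $E(S)$ when $\operatorname{tr}S=1$. This is less than $M\le M^{2-1/k}/\sqrt k$, so it only changes $C$. A lower bound on $|w\cdot v|$ for a shortened vector also holds for the original one. For a suitable $C$ in the statement, the algorithm thus produces gaps greater than $2D$. Finally, $\Psi\le M^2$ and $\|v\|\le M$, so there are at most $dM^6$ flips. ∎

## Appendix C: Proof of Theorem 3

We give two constructions. Since $\kappa\ge2$, we may assume in both that $M$ exceeds a large absolute constant. By monotonicity, it suffices to construct sets with at most $M$ points.

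**Lemma 3.** *If $2\le d\le\lceil\log M\rceil$, then $\kappa(M,d)\ge cM^{2-1/d}/(\sqrt d\log M)$.*

*Proof.* **1) A separated set with narrow projections.** Draw $M$ independent uniform points from the ball of radius $R=10M^{1/d}$ about the origin. Call a point *crowded* if another lies within distance 1 of it. The expected number of crowded points is at most $M^2R^{-d}\le M/100$.

The matrix $\Sigma=M^{-1}\sum yy^\top$, summed over the sample, has mean $R^2I/(d+2)$. In the Frobenius norm, $\mathbb E\|\Sigma-\mathbb E\Sigma\|_F^2\le R^4/M$. By Markov's inequality, with probability at least $9/10-d^2/M>0$, at most $M/10$ points are crowded and $\|\Sigma\|\le2R^2/d$.

Fix such a sample and delete its crowded points. The remaining set $Y$ has $\delta(Y)\ge1$. For every unit vector $w$, at most $M/8$ sample points have $|w\cdot y|\ge4R/\sqrt d$. So at least $M/2$ points of $Y$ have $|w\cdot y|<4R/\sqrt d$.

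**2) One direction.** Move each $y\in Y$ by an independent uniform vector $\zeta_y$ in the ball of radius $1/4$. The resulting set $X$ has $\delta(X)\ge1/2$.

Fix $w$ and put $h=1/(4\sqrt d)$. The variable $w\cdot\zeta_y$ has variance at most $h^2$ and density

$$\varphi(t)=\varphi(0)(1-16t^2)^{(d-1)/2},\qquad |t|\le1/4.$$

Chebyshev's inequality gives $4h\varphi(0)\ge3/4$. Since $(1-1/d)^{(d-1)/2}\ge e^{-1/2}$, we have $\varphi\ge1/(10h)$ on $[-h,h]$.

Cover $(-4R/\sqrt d,4R/\sqrt d)$ by $b\le33R$ disjoint bins of length $h$. If $w\cdot y$ lies in a bin, the law of $w\cdot(y+\zeta_y)$ is a mixture that gives weight $1/10$ to the uniform law on that bin. Realize these mixtures independently, and call $y$ *active* if its uniform component is used. By Chernoff's bound, the number $m$ of active points is at least $M/40$, except with probability at most $e^{-M/160}$.

Condition on such a set of active points, with $m_i$ of them in bin $i$. We have $m\ge2b$, because $R\le10\sqrt M$ and $M$ is large. Cut each bin into $\nu$ equal pieces. The probability that no piece receives two active points is at most

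$$\exp\Big(-\sum_i\frac{m_i(m_i-1)}{2\nu}\Big)\le\exp\Big(-\frac{m^2}{4b\nu}\Big)\le\exp\Big(-\frac{c_0M^2}{R\nu}\Big),$$

where $c_0>0$ is absolute. With $\nu=\lfloor c_0M^2/(5Rd\log M)\rfloor\ge1$, this is at most $M^{-5d}$.

**3) All directions.** The unit sphere has an $M^{-3}$-net with at most $(3M^3)^d\le M^{4d}$ points. For large $M$, we have $M^{4d}(e^{-M/160}+M^{-5d})<1$. So some $X$ has two projections within $h/\nu$ of each other in every direction of the net. Consequently

$$g(X)\le\frac h\nu+\frac{2R+1}{M^3}\le\frac{CR\sqrt d\log M}{M^2}.\qquad∎$$

**Lemma 4.** *If $d\ge2$ and $M\ge20(2d^2)^d$, then $\kappa(M,d)\ge cM^{2-1/d}/(d^3\log^2d)$.*

*Proof.* **1) Parameters.** Let $m=\lfloor(M/20)^{1/d}/(2d)\rfloor\ge d$, and put

$$Q=4d,\qquad a=Qm,\qquad n=2da,\qquad J=(2d)^d,\qquad N=Jm^d.$$

Then $n^d=Q^dN$ and $20N\le M\le20eN$. Let $H=C_0d^2\log^2d\ge2$, where the absolute constant $C_0$ is fixed in step 5. Set

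$$\beta=\Big\lfloor\frac{NJ}{24H}\Big\rfloor,\qquad \ell=\frac n\beta.$$

The ratio $HQ/J$ is bounded uniformly in $d$. Hence, for large $M$, we have $\beta\ge1$ and

$$\ell\le\frac{48HQ}{J}N^{1/d-1}\le\frac1{32}.\tag{9}$$

**2) Patches.** Divide $F=\mathbb Z^d\cap[-n/2,n/2)^d$ into $J$ cubic *cells* of side $a$. A *patch* consists of the $m^d$ points of one cell that lie in one nonzero residue class modulo $Q$. Put

$$B=Q\mathbb Z^d\cap[-(d+2)a,(d+2)a]^d.$$

Then $|B|\le(2d+5)^dm^d\le13N$.

To *spread* a patch along $\theta\in\{\pm1\}^d$, number its points and move the $i$-th by $t_i\theta$. Here the $t_i$ are the midpoints of $m^d$ equal subintervals of $[-8\ell,8\ell]$.

The set $X$ will consist of $B$ and some distinct patches, each spread along one sign vector. Its points are distinct integer points moved by at most $1/4$ in each coordinate. So $\delta(X)\ge1/2$.

Call a unit vector $w$ *blocked* if two points of $X$ have projections within $40\ell/m^d$ of each other. Suppose that $X$ includes a patch $P$ spread along $\theta$, and that some $z\in\mathbb Z^d$ satisfies

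$$P-z\subset B,\qquad|w\cdot z|\le2\ell,\qquad\tfrac14\le|w\cdot\theta|\le5.\tag{10}$$

Then $w$ is blocked. Indeed, some $t_i$ lies within $8\ell/m^d$ of $-(w\cdot z)/(w\cdot\theta)$. If $x$ is the $i$-th point of $P$, then $x+t_i\theta$ and $x-z$ are the required pair.

For a uniform sign vector, $\mathbb E(w\cdot\theta)^2=1$ and $\mathbb E(w\cdot\theta)^4\le3$. The Paley–Zygmund and Markov inequalities give

$$\Pr\big(\tfrac12\le|w\cdot\theta|\le4\big)\ge\tfrac3{16}-\tfrac1{16}=\tfrac18.\tag{11}$$

**3) Resonant directions.** Let

$$K_w=\{z\in\mathbb R^d:\|z\|_\infty\le n,\ |w\cdot z|\le\ell\}.$$

Call $w$ *resonant* if $2K_w$ contains a nonzero point of $Q\mathbb Z^d$.

Assign the $2^d$ sign vectors bijectively to the $2^d$ cells in $[-a,a)^d$. In each of these cells, take the $4^d-1$ patches contained in $d\mathbb Z^d$, spread them along the assigned vector, and include them in $X$. Call these patches *reserved*. There are at most $8^d\le\min\{Q^d,4J\}$ of them.

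If $w$ is resonant, then $2K_w$ contains $Qz_0$ for some integer vector $z_0$ whose coordinates have greatest common divisor 1. The vector $z=dz_0$ lies in $\frac12K_w$ and is nonzero modulo $Q$. By (11), some reserved patch $P$ in the class of $z$ has $1/2\le|w\cdot\theta|\le4$. Since $\|z\|_\infty\le da$, we have $P-z\subset B$. Thus (10) holds, and every resonant direction is blocked.

**4) Useful patches.** Now let $w$ be nonresonant. Distinct points of $K_w\cap\mathbb Z^d$ then have distinct residues modulo $Q$. Call a patch $P$ *useful* for $w$ if its residue class contains some $z\in K_w$ with

$$P-z\subset[-(d+1)a,(d+1)a]^d.$$

For $y$ uniform in $F$, the variance of $w\cdot y$ is at most $n^2/12$. By Chebyshev's inequality, at least $2n^d/3$ points of $F$ project into one interval of length $n$. Cut this interval into $\beta$ bins of length $\ell$. Since $\beta\le n^d/9$, the number of ordered pairs $y\ne y'$ sharing a bin is at least

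$$\frac{4n^{2d}}{9\beta}-n^d\ge\frac{n^{2d}}{3\beta}.$$

For such a pair, $z=y-y'$ is a nonzero integer point of $K_w$, so its residue is nonzero. Let $P$ be the patch in the cell of $y$ and the class of $z$. It is useful, because $x-z=y'+(x-y)$ for $x\in P$.

The patch determines $z$ and leaves at most $a^d$ choices for $y$. The number of useful patches is therefore at least

$$\frac{n^{2d}}{3\beta a^d}=\frac{Q^dNJ}{3\beta}\ge8HQ^d.$$

At least $7HQ^d$ of them are not reserved.

**5) Types of directions.** We group the nonresonant directions into types whose number is bounded independently of $M$. The tool is a maximal dissociated set, a standard device of additive combinatorics [13].

For each nonresonant $w$, fix a maximal list $b_1,\dots,b_s\in K_w\cap\mathbb Z^d$ whose $2^s$ subset sums are distinct. Step 4 shows that $s\ge1$. By maximality, every $z\in K_w\cap\mathbb Z^d$ can be written as

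$$z=\sum_i\sigma_ib_i,\qquad\sigma_i\in\{-1,0,1\}.\tag{12}$$

For each subset sum $y$, record $y\bmod Q$, $\lfloor y/n\rfloor$ and $\lfloor w\cdot y/\ell\rfloor$, with floors taken coordinatewise. Two sums with the same record would differ by a nonzero point of $K_w\cap Q\mathbb Z^d$, which is impossible. Hence

$$2^s\le Q^d(2s+1)^{d+1},\qquad\text{and so}\qquad s\le Cd\log d.$$

The *type* of $w$ consists of $s$, the vector $\lfloor4dw\rfloor$, and, for each $i$,

$$b_i\bmod Q,\qquad\lfloor sb_i/a\rfloor,\qquad\lfloor s\,w\cdot b_i/\ell\rfloor.$$

For a given $s$, the number of types is at most

$$(8d+1)^d\big[Q^d(4ds+1)^d(2s+1)\big]^s.$$

In total there are at most $\exp(Cd^2\log^2d)$ types. This bound does not depend on $m$ or $\ell$, so we can fix $C_0$ to make it at most $e^{H/2}$.

Suppose that $w'$ has the same type as $w$, with list $b_1',\dots,b_s'$. For $z$ as in (12), put $z'=\sum_i\sigma_ib_i'$. Then

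$$z'\equiv z\pmod Q,\qquad\|z'-z\|_\infty\le a,\qquad|w'\cdot z'-w\cdot z|\le\ell.$$

Also $|(w'-w)\cdot\theta|\le1/4$ for every sign vector $\theta$.

Now suppose that $X$ includes a patch that is useful for $w$ and is spread along a vector with $1/2\le|w\cdot\theta|\le4$. Taking $z$ from the definition of a useful patch, we see that (10) holds for $w'$ and $z'$. So this one patch blocks every direction of the same type as $w$.

**6) Random selection.** Include each unreserved patch independently with probability $Q^{-d}$, and spread it along an independent uniform sign vector. Fix one representative of each type. By step 4 and (11), the probability that a given representative has no patch of the kind just described is at most

$$(1-Q^{-d}/8)^{7HQ^d}\le e^{-7H/8}.$$

All directions are therefore blocked, except with probability at most $e^{-3H/8}<1/2$.

The expected number of randomly included patches is at most $J$, so there are at most $2J$ of them with probability at least $1/2$. Some outcome has both properties. For this outcome, $|X|\le13N+6Jm^d\le M$, and (9) gives

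$$g(X)\le\frac{40\ell}{m^d}\le1920\,HQ\,N^{1/d-2}\le Cd^3(\log^2d)\,M^{1/d-2}.\qquad∎$$

**Proof of Theorem 3.** By Lemma 1, it suffices to bound $\kappa(M,k)$ from below. Lemma 3 gives the bound with denominator $\sqrt k\log M$. If $M\ge20(2k^2)^k$, Lemma 4 gives the bound with denominator $k^3\log^2k$. Otherwise $\log M\le Ck\log k$, and the second bound follows from the first. ∎

## Appendix D: Proof of Proposition 1

**Upper bound.** The weights are symmetric, so diffusion preserves the centroid of each component. The centroids lie in the initial convex hulls and are thus at mutual distance at least $L$. For a component with centroid $\bar x$, the spectral assumption gives

$$\sum_i\|x_i(t)-\bar x\|^2\le e^{-2\gamma\lambda t}\,pD^2.$$

Some direction separates the projected centroids by at least $L/\kappa(M,d)$. It separates the subclasses as soon as $2\sqrt p\,De^{-\gamma\lambda t}<L/\kappa(M,d)$. Hence

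$$\gamma\lambda T^*\le\max\Big\{0,\ \log\frac{2\sqrt p\,\kappa(M,d)D}{L}\Big\}.$$

**Lower bound.** Choose an $M$-point set $X\subset\mathbb R^k\subset\mathbb R^d$ with $\delta(X)=2L$ and $g(X)\le4L/\kappa(M,k)$. Replace each $x\in X$ by the subclass

$$\{x\pm(D/2)e_j:1\le j\le k\}.$$

Join every two points of a subclass with weight $\lambda/(2k)$. Since $L\ge D$ and $p\ge2k$, all the assumptions hold.

Each subclass contracts about its center by exactly $e^{-\gamma\lambda t}$. At time $t$, its convex hull contains the concentric ball of $\mathbb R^k$ with diameter $De^{-\gamma\lambda t}/\sqrt k$. Parallel separation is impossible while this diameter is at least $g(X)$. Hence

$$\gamma\lambda T^*\ge\max\Big\{0,\ \log\frac{\kappa(M,k)D}{4\sqrt k\,L}\Big\}.$$

By Theorems 2 and 3, both $\log\kappa(M,d)$ and $\log\kappa(M,k)$ equal $(2-1/k)\log M+O(\log k)$. Since $p\ge2k$, the proposition follows. ∎
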